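\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\can}{\mathit{can}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}

\begin{document}

\title{User-Definable Total Orders in Finite Variant Theories Modulo ACU Have Finite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{User-Definable Total Orders in Finite Variant Theories}
\institute{}
\maketitle

\begin{abstract}
Variant satisfiability is a theory-generic decision procedure based on the
\emph{finite variant property} (FVP). Guti\'errez and Meseguer extended it to
user-definable predicates, such as the order of the natural numbers. We ask
\emph{which} orders can be defined when the user may choose any representation,
with any hidden sorts, constructors and rules. For FVP theories modulo
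commutativity, associativity-commutativity and identity axioms, we prove that
every chain of a transitive predicate embeds in some lexicographically ordered
$\Z^k$. The ordinals that such theories specify are exactly the nonzero ones below
$\omega^\omega$, and the ordered abelian groups are exactly the $\Z^k$, so
rational linear arithmetic is excluded. The same obstruction excludes arrays of
integers, finite sets of integers with intersection, and binary strings with the
prefix relation. These results cover all positive existential definitions, but
not encodings that use disequations. On sorts with free constructors modulo the
axioms, the definable total orders are exactly those of Presburger arithmetic.
\end{abstract}

\section{Introduction}

A theory-generic decision procedure lets the user of an SMT solver add a data type
just by specifying it. Its reach therefore depends on which data types have a
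specification of the required kind. For variant satisfiability \cite{var-sat}
the main requirement is the \emph{finite variant property} (FVP) \cite{CD}: the
normal forms of the instances of any term must be described by finitely many
patterns. Guti\'errez and Meseguer \cite{GM} extended the procedure to predicates
defined by rules $p(u_1,\dots,u_n)\to\true$, provided the other constructors are
OS-compact and the cases where $p$ fails are described by \emph{negative
constrained patterns}. Their example of the need for this extension is a total
order, namely $>$ on the natural numbers, whose trichotomy law destroys
OS-compactness.

Which other total orders can a user define? Obvious candidates are the rationals,
the lexicographic order on strings, and the multiset order used in termination
proofs. Observing that the usual equations are not FVP settles nothing, because
FVP depends on the \emph{representation}. Addition and $>$ are not FVP with their
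recursive definitions over $0$ and $s$, but they are over $0$, $1$ and an
associative-commutative $+$. Indeed, if we only ask for convergence, then every
finitely generated computable algebra can be specified with hidden functions
\cite{BT}. A negative answer has to cover all choices of sorts, constructors and
rules at once.

This work gives such an answer for FVP theories modulo any combination of
associativity, commutativity and identity axioms, except associativity without
commutativity. Under the usual assumptions on sorts (Section~\ref{prelim}) we call
these theories \emph{standard}. We call a structure \emph{specifiable} if it can
be defined by positive existential formulas in the initial algebra of a standard
theory. This includes definitions by function symbols and by predicates. We prove:
\begin{enumerate}
\item A linear order embeds in a specifiable linear order iff it embeds in some
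lexicographically ordered $\Z^k$. A nonzero ordinal is specifiable iff it is below
$\omega^\omega$, and an ordered abelian group is specifiable iff it is some $\Z^k$
(Corollary~\ref{cor-orders}).
\item No model of the array axioms with infinitely many indices and at least two
values is specifiable. Neither are finite sets of numbers with intersection, binary
strings with prefix, or the integers with addition and divisibility
(Corollary~\ref{cor-data}).
\item On sorts with free constructors modulo the axioms, the definable total orders
are, up to isomorphism, exactly those definable in Presburger arithmetic
(Theorem~\ref{thm-free}).
\end{enumerate}
The positive halves of (1) and (3) hold within the class decided in \cite{GM}. The
negative results assume neither OS-compactness nor negative patterns.

The main tool is a theorem on \emph{keys}. For some intuition, order $\N^2$
lexicographically. Every closed interval is a finite union of points and of final
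segments of rows $\{i\}\times\N$. Give the point $(i,j)$ two keys: itself and
``the end of row $i$.'' Give an interval the keys of its finitely many pieces.
Then a point shares a key with each interval containing it, and finitely many
intervals that share a key have a common point. For $\N^k$ we would use $k$ keys
per point, and for the rationals no bound suffices. We show that \emph{every}
positive existential formula of a standard theory has keys of this kind, with
boundedly many per point.

The difficulty is that such initial algebras can be very complicated. Modulo
associativity-commutativity, both ground reducibility \cite{KNRZ} and the
first-order theory of terms \cite{Treinen} are undecidable. We therefore do not
analyze the set of normal forms. We use two ideas instead: (i) a pattern is sound
on \emph{all} its instances, reducible or not, so different matches may be merged
without preserving irreducibility; and (ii) a summand that obstructs such a merge
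must be one of the few largest summands of its kind, so the matched term almost
determines it.

Section~\ref{prelim} contains preliminaries, and Section~\ref{keys} constructs the
keys. Section~\ref{orders} applies them to orders and data structures, and
Section~\ref{free} treats free constructors. Section~\ref{concl} discusses related
work and concludes.

\section{Order-Sorted Theories, Variants, and Patterns}\label{prelim}

We assume the notions of order-sorted signature, decomposition and variant as in
\cite{GM,var-sat}. We write AC for associative-commutative.

\begin{definition}
A \emph{standard theory} is an FVP decomposition $\mathcal R=(\Sigma,B,R)$ with
$\Sigma$ finite, $R$ sort-decreasing, and $B=B_0\uplus U$, where $B_0$ declares
some binary symbols commutative and some AC, and $U$ gives some binary symbols an
identity constant. As usual, ad-hoc overloaded symbols are renamed apart, axioms
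apply to all typings of a symbol, $B_0$-equal terms have the same sorts, and
deleting an identity by an axiom in $U$ is sort-decreasing.
\end{definition}

Let $A$ be the initial algebra of a standard theory. A predicate is a function
symbol $p$ into a sort $\mathit{Pred}$, and $p(\bar x)$ abbreviates
$p(\bar x)=\true$. A \emph{positive formula} is built from equations using
$\wedge$, $\vee$ and $\exists$. A structure is \emph{specifiable} if it has an
isomorphic copy in some such $A$ whose domains, relations and function graphs are
defined by positive formulas. Each element of $A$ is denoted by a ground term, so
positive formulas over such a copy, even with parameters, translate into positive
formulas over $A$.

\medskip\noindent{\bf Terms and Colors}.
Let $T$ be the algebra of all ground terms modulo $B_0$, \emph{ignoring sorts}.
Each $t\in T$ has a head symbol and a size $|t|$, its number of symbol occurrences.
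Fix a total order $<$ on $T$ such that $|t|<|t'|$ implies $t<t'$. If the head of
$t$ is not AC, then $t$ determines its arguments, up to a swap in the commutative
case. For an AC symbol $f$, an \emph{$f$-atom} is a term whose head is not $f$.
Each $t$ is the $f$-sum of a unique nonempty finite multiset $t^f$ of $f$-atoms,
and $f(t_1,t_2)^f=t_1^f+t_2^f$. Cardinalities of multisets count repetitions. We
view terms and multisets as elements of the free abelian group $\Z[T]$.

The \emph{color} of $t$ consists of its head and its set of sorts. Having the same
color is a congruence of finite index on $T$. Everything below also holds if colors
are refined to a finer congruence of finite index. The colors form a finite
semigroup under each AC symbol, so we can fix $N\geq2$ such that the $N$-fold sum
of every color is idempotent in each of these semigroups. Hence:
\begin{quote}
$(\ast)$\quad For $n\geq N$, the color of an $f$-sum of $n$ terms of color $q$
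depends only on $f$, $q$ and $n \bmod N$.
\end{quote}
For $a\in A$, let $\can(a)\in T$ be its $R,B$-normal form with all deletable
identities deleted. We use the same notation for tuples.

\medskip\noindent{\bf Patterns}.
We use FVP only through variant unification \cite{ESM,var-sat}, in the form stated
in \cite[Sect.~2]{GM}. Each conjunction $G$ of equations has a finite set of
unifiers modulo the theory, such that every normalized unifier of $G$ is $B$-equal,
on $\vars(G)$, to an instance of one of them.

\begin{lemma}\label{patterns}
For each positive formula $\varphi(\bar x)$ of a standard theory there is a finite
set of tuples of terms, called its \emph{patterns}, such that:
(i) each well-sorted ground instance of a pattern evaluates in $A$ to a solution of
$\varphi$; and (ii) for each solution $\bar a$ there are a pattern $\bar p$ and a
well-sorted ground substitution $\sigma$ with $\can(\bar a)=\bar p\sigma$ in $T$.
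\end{lemma}

\begin{proof}
Write $\varphi$ as a disjunction of formulas $\exists\bar z\,G$. Take each variant
unifier $\theta$ of each $G$, and each well-sorted substitution $\eta$ sending some
variables of $\bar x\theta$ to identity constants. The patterns are the tuples
$\bar x\theta\eta$ with all deletable identities deleted. Then (i) is clear. For
(ii) we have $\can(\bar a)=_B\bar x\theta\sigma$ for some $\theta$ and some ground
$\sigma$, whose values we may assume to have no deletable identities. Let $\eta$ be
the part of $\sigma$ whose values are identity constants, and $\bar p$ the
corresponding pattern. Then $\bar p\sigma$ has no deletable identities. Being
$B$-equal to $\can(\bar a)$, it is therefore $B_0$-equal to it. \qed
\end{proof}

\section{Schemes and Keys}\label{keys}

Until Theorem~\ref{thm-keys} we work in $T$ and ignore rules and sorts. Given
several instances of a term $u$, we want to make them equal without changing the
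values of some designated variables.

\begin{example}
Let $+$ be AC, $g$ free, and $x$ designated. For $u=g(x)+z$ any two values $b,b'$
of $x$ can be reconciled: put $g(b')$ into $z$ in the first instance and $g(b)$
into $z$ in the second. For $u=g(x)+z+z$ this is impossible. But now the instance
determines $g(x)$, as its only summand of odd multiplicity. For $u=g(x,z)+z$ it is
also impossible, and now $g(x,z)$ is the largest summand.
\end{example}

To show that this alternative is general, we first put instances in a convenient
form.

\begin{definition}
A \emph{scheme} has \emph{nodes} $1,\dots,n$ and finitely many \emph{bulk
variables}. Each node $i$ has a color $q_i$. Each bulk variable $w$ has a color
$q_w$ and a residue $r_w$ modulo $N$. A node $i$ is either a \emph{leaf}; or a
\emph{free node} $g(j_1,\dots,j_k)$, with $g$ not AC and $j_1,\dots,j_k<i$; or a
\emph{sum node} for an AC symbol $f$, with coefficients $e_{ij},h_{iw}\in\N$, where
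$e_{ij}=0$ for $j\geq i$. We say that $w$ \emph{occurs} in $i$ if $i$ is a sum node
and $h_{iw}>0$.

A \emph{realization} $\rho$ gives each leaf a term of its color, and each $w$ a
multiset of terms of color $q_w$ whose cardinality is at least $N$ and congruent to
$r_w$. A free node then gets the value $g(\rho(j_1),\dots,\rho(j_k))$, and a sum
node gets the $f$-sum of the multiset
\[
\rho^*(i)=\sum_j e_{ij}\,\rho(j)+\sum_w h_{iw}\,\rho(w).
\]
We require that in every realization $\rho(i)$ has color $q_i$, and that, for a sum
node, $\rho^*(i)$ is a multiset of $f$-atoms of cardinality at least two. A
realization is \emph{increasing} if $\rho(1)<\dots<\rho(n)$.
\end{definition}

\begin{lemma}\label{schemes}
For each term $u$ there are finitely many schemes, each with a map $v\mapsto[v]$
from subterms of $u$ to nodes that sends $u$ to the last node, such that:
(i) each realization $\rho$ satisfies $u\sigma_\rho=\rho([u])$, where
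$x\sigma_\rho=\rho([x])$ for $x\in\vars(u)$; and (ii) each
$\sigma:\vars(u)\to T$ is $\sigma_\rho$ for an increasing realization $\rho$ of one
of these schemes.
\end{lemma}

\begin{proof}
Given $\sigma$, let $V=\{v\sigma\mid v\text{ a subterm of }u\}$. For each AC symbol
$f$ consider the linear system in unknowns $(\xi_t)_{t\in V}$ with an equation
$\xi_{v\sigma}=\xi_{v_1\sigma}+\xi_{v_2\sigma}$ for each subterm $v=f(v_1,v_2)$. By
Dickson's lemma it has a finite set $H_f$ of minimal nonzero solutions in $\N^V$,
and every solution in $\N^V$ is a sum of these. For each $f$-atom $c$, the
multiplicities of $c$ in the multisets $t^f$ form a solution. Decomposing these
solutions and grouping atoms by color, we get finite multisets $W_{f,h,q}$ of
$f$-atoms of color $q$ such that
\begin{equation}\label{decomp}
t^f=\sum_{h\in H_f}\sum_q h_t\,W_{f,h,q}\qquad\text{for all }t\in V.
\end{equation}
Each $W_{f,h,q}$ of cardinality at least $N$ becomes a bulk variable, with its
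color and residue. The nodes are the terms that lie in $V$ or in one of the
remaining multisets $W_{f,h,q}$, listed increasingly without repetition, with their
colors. Let $[v]$ be the node $v\sigma$. The last node is $u\sigma$.

A term $t\in V$ with AC head $f$ is a sum node, with coefficients read off from
(\ref{decomp}). A term $g(v_1,\dots,v_k)\sigma$, for a subterm $g(v_1,\dots,v_k)$
of $u$ with $g$ not AC, is the free node $g([v_1],\dots,[v_k])$. This does not
depend on the subterm chosen, except for a swap when $g$ is commutative. All other
nodes are leaves. The original terms and multisets form an increasing realization.
By induction on nodes and $(\ast)$, every realization gives each node its original
color, and in particular its original head. So this is a scheme, and (ii) holds. Up
to renaming unknowns only finitely many linear systems arise, and hence only
finitely many schemes.

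For (i), let $\rho$ be any realization. Extend it elementwise to those $W_{f,h,q}$
that are not bulk variables. We claim that
\[
\rho(t)^f=\sum_{h,q}h_t\,\rho(W_{f,h,q})\qquad\text{for all }t\in V.
\]
If $t$ has head $f$, this is the definition. Otherwise the right side of
(\ref{decomp}) has just one nonzero term, with $h_t=1$ and $W_{f,h,q}=\{t\}$. This
is not a bulk variable since $N\geq2$, and $\rho(t)$ is an $f$-atom, so the claim
holds again. As each $h$ solves the linear system, we get
$\rho([v])=f(\rho([v_1]),\rho([v_2]))$ for each subterm $v=f(v_1,v_2)$. The
corresponding equations for the other symbols hold by construction. Induction on
subterms gives (i). \qed
\end{proof}

The next lemma is the technical core of the paper.

\begin{lemma}\label{key-lemma}
Let $u$ be a term and $X\subseteq\vars(u)$. There are $m\in\N$ and a function
$\kappa$ on substitutions $\sigma:\vars(u)\to T$ such that:
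\begin{description}
\item[(K1)] among substitutions with a given value $u\sigma$, $\kappa$ takes at
most $m$ values;
\item[(K2)] among substitutions with a given restriction to $X$, $\kappa$ takes
finitely many values;
\item[(K3)] if $\kappa(\sigma_1)=\dots=\kappa(\sigma_d)$, there are
$\theta_1,\dots,\theta_d$ with $u\theta_1=\dots=u\theta_d$, such that $\theta_l$
agrees with $\sigma_l$ on $X$ and gives every variable the same color as
$\sigma_l$ does.
\end{description}
\end{lemma}

\begin{proof}
{\bf Step 1: Pinned Nodes}. Consider a scheme from Lemma~\ref{schemes}, with $n$
nodes. Call a node \emph{small} if it is at most $[x]$ for some $x\in X$. Call a
bulk variable \emph{small} if it occurs in a small node. All other nodes and bulk
variables are \emph{large}. A bulk variable $w$ is \emph{available} to a large node
$j$ if $q_w=q_j$ and $w$ occurs in no node $i\leq j$. Such a $w$ is large.

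We decide which nodes are \emph{pinned}, going from $n$ down to $1$. For large $j$,
let $I_j$ be the set of pinned sum nodes $i>j$, and let $G_j$ be the subgroup of
$\Z^{I_j}$ generated by the vectors $(h_{iw})_{i\in I_j}$ with $w$ available to
$j$. A node $j$ is pinned if one of the following holds:
\begin{description}
\item[(P0)] $j=n$;
\item[(P1)] $j$ is an argument of a large pinned free node;
\item[(P2)] $j$ is large and $(e_{ij})_{i\in I_j}\notin G_j$.
\end{description}
A large node that is not pinned is \emph{loose}. All these notions depend only on
the scheme.

Let $I$ be the set of large pinned sum nodes, and put $\ve_j=(e_{ij})_{i\in I}$ and
$\vh_w=(h_{iw})_{i\in I}$. For each loose $j$ there are integers $\gamma_{jw}$,
zero unless $w$ is available to $j$, such that
\begin{equation}\label{loose}
\ve_j=\sum_w\gamma_{jw}\,\vh_w .
\end{equation}
In the coordinates $i>j$ this is the failure of (P2). In the coordinates $i\leq j$
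both sides are zero.

\smallskip\noindent{\bf Step 2: The Key}. For a realization $\rho$ define
\[
o(\rho)=\sum_{j\text{ small}}\ve_j\,\rho(j)+\sum_{w\text{ small}}\vh_w\,\rho(w)
\ \in\ \Z[T]^I ,
\]
so that
\begin{equation}\label{split}
(\rho^*(i))_{i\in I}=o(\rho)+\sum_{j\text{ large}}\ve_j\,\rho(j)
+\sum_{w\text{ large}}\vh_w\,\rho(w).
\end{equation}
Let $D_w$ be the group of integer combinations of terms of color $q_w$ whose
coefficients sum to a multiple of $N$. Let $\Lambda$ be the subgroup of $\Z[T]^I$
consisting of all $\sum_{w\text{ large}}\vh_w\delta_w$ with $\delta_w\in D_w$.

For each $\sigma$ choose a scheme and an increasing realization $\rho$ with
$\sigma=\sigma_\rho$. The key $\kappa(\sigma)$ consists of the scheme, the values
of its small pinned nodes, and the coset $o(\rho)+\Lambda$.

Since $\rho$ is increasing, the value of each small node has size at most
$\max_{x\in X}|x\sigma|$. The value of each small bulk variable is contained in
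$\rho^*(i)$ for a small node $i$. The key depends only on these values and the
scheme. This proves (K2).

\smallskip\noindent{\bf Step 3: Proof of (K1)}. Fix a scheme and the value
$\rho(n)=u\sigma$, with $\rho$ increasing. We claim that, given the values of the
pinned nodes above a pinned node $j<n$, there are at most $n$ possibilities for
$\rho(j)$. In case (P1) there are at most $2\leq n$.

In case (P2), for each term $c$ of color $q_j$ let $\mu(c)\in\Z^{I_j}$ list the
multiplicities of $c$ in the multisets $\rho^*(i)$, $i\in I_j$. The set
\[
C=\{c\mid c\text{ has color }q_j\text{ and }\mu(c)\notin G_j\}
\]
is finite and is determined by the given values. Let $c\geq\rho(j)$ have color
$q_j$. If $c$ belongs to $\rho(w)$, then every node in which $w$ occurs has a value
of size greater than $|c|$, so $w$ is available to $j$. Thus the contribution of
the bulk variables to $\mu(c)$ lies in $G_j$. This has two consequences. First, if
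$c\in C$ then $c$ is the value of a node. Second, since distinct nodes have
distinct values, $\mu(\rho(j))\in(e_{ij})_{i\in I_j}+G_j$, so $\rho(j)\in C$.
Therefore $\rho(j)$ is one of the $n$ largest elements of $C$, which proves the
claim.

So the pinned nodes have at most $n^n$ possible tuples of values. It remains to see
that this tuple determines the coset. If $\rho$ and $\rho'$ agree on pinned nodes,
then (\ref{split}) and (\ref{loose}) give
\[
o(\rho')-o(\rho)=\sum_{w\text{ large}}\vh_w\Big(\rho(w)-\rho'(w)
+\sum_{j\text{ loose}}\gamma_{jw}\big(\rho(j)-\rho'(j)\big)\Big).
\]
The expression multiplying $\vh_w$ lies in $D_w$, so the difference lies in
$\Lambda$. Summing the bounds $n^n$ over the finitely many schemes gives $m$.

\smallskip\noindent{\bf Step 4: Proof of (K3)}. Let $\rho_1,\dots,\rho_d$ be the
chosen realizations of the common scheme. Write
$o(\rho_1)-o(\rho_l)=\sum_{w\text{ large}}\vh_w\delta^l_w$ with
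$\delta^l_w\in D_w$. We build realizations $\tau_1,\dots,\tau_d$, not necessarily
increasing. On small nodes and small bulk variables let $\tau_l$ agree with
$\rho_l$. On large leaves let it agree with $\rho_1$. For large $w$ put
\begin{equation}\label{repair}
\tau_l(w)=M_w+\delta^l_w+\sum_{j\text{ loose}}\gamma_{jw}
\big(\tau_1(j)-\tau_l(j)\big).
\end{equation}
Here $M_w$ is a multiset of terms of color $q_w$, independent of $l$, with
cardinality congruent to $r_w$. We choose it so large that each of the $d$ right
sides has nonnegative coefficients summing to at least $N$.

This definition is not circular. Evaluate the nodes in increasing order, for all
$l$ together, and define $\tau_l(w)$ just before the first node in which $w$
occurs. Each $j$ with $\gamma_{jw}\neq0$ has been evaluated by then, because $w$ is
available to $j$. What (\ref{repair}) adds to $M_w$ lies in $D_w$, so $\tau_l(w)$
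has the required color and residue.

Substituting (\ref{repair}) into (\ref{split}) and using (\ref{loose}), we obtain
\[
(\tau_l^*(i))_{i\in I}=o(\rho_1)
+\sum_{\substack{j\text{ large}\\ \text{and pinned}}}\ve_j\,\tau_l(j)
+\sum_{j\text{ loose}}\ve_j\,\tau_1(j)+\sum_{w\text{ large}}\vh_w M_w .
\]
By induction on $i$, the value $\tau_l(i)$ of a pinned node is independent of $l$.
For small nodes this is part of the key, and for large leaves it holds by
construction. For large free nodes it follows from (P1). For large sum nodes it
follows from the last formula, since $e_{ij}=0$ for $j\geq i$. Node $n$ is pinned,
so $\theta_l=\sigma_{\tau_l}$ satisfies (K3) by Lemma~\ref{schemes}(i). \qed
\end{proof}

We now return to the initial algebra. The \emph{fiber} of a formula
$\varphi(\bar y;\bar x)$ at a tuple $\bar b$ of parameters is
$\{\bar a\mid A\models\varphi(\bar a;\bar b)\}$. A family of sets is
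\emph{centered} if any finitely many of its members have a common element.

\begin{theorem}\label{thm-keys}
Let $\varphi(\bar y;\bar x)$ be a positive formula of a standard theory. There is
$m\in\N$ such that one can give each value $\bar a$ of $\bar y$ a set $K(\bar a)$
of at most $m$ keys, and each value $\bar b$ of $\bar x$ a finite set $K'(\bar b)$
of keys, so that:
(i) if $A\models\varphi(\bar a;\bar b)$, then $K(\bar a)\cap K'(\bar b)\neq\emptyset$;
and (ii) for each key, the fibers at the parameters having that key form a centered
family.
\end{theorem}

\begin{proof}
For each pattern $\pi=(\bar u;\bar v)$ of $\varphi$, view $\bar u$ as a single term
by means of a fresh free symbol. Apply Lemma~\ref{key-lemma} with
$X=\vars(\bar u)\cap\vars(\bar v)$ to get $m_\pi$ and $\kappa_\pi$. With $\sigma$
ranging over the well-sorted ground substitutions for $\pi$, and $\kappa_\pi$
applied to their restrictions, put
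\begin{align*}
K(\bar a)&=\{(\pi,\kappa_\pi(\sigma))\mid\bar u\sigma=\can(\bar a)\},\\
K'(\bar b)&=\{(\pi,\kappa_\pi(\sigma))\mid\bar v\sigma=\can(\bar b)\}.
\end{align*}
By (K1), $K(\bar a)$ has at most $m=\sum_\pi m_\pi$ elements. The equation
$\bar v\sigma=\can(\bar b)$ bounds $|x\sigma|$ for $x\in X$, so $K'(\bar b)$ is
finite by (K2). Property (i) follows from Lemma~\ref{patterns}(ii).

For (ii), let $\sigma_1,\dots,\sigma_d$ witness a common key of
$\bar b_1,\dots,\bar b_d$. Take $\theta_l$ from (K3) and let it agree with
$\sigma_l$ outside $\vars(\bar u)$. It is well-sorted because colors are preserved,
and $\bar v\theta_l=\can(\bar b_l)$. By Lemma~\ref{patterns}(i), the value of the
common tuple $\bar u\theta_l$ lies in all $d$ fibers, whether or not that tuple is
reducible. \qed
\end{proof}

\section{Orders and Data Structures in Initial Algebras}\label{orders}

Theorem~\ref{thm-keys} yields a test that does not mention the representation.

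\begin{definition}
A \emph{tree of depth} $r$ for $\varphi(\bar y;\bar x)$ is a family of parameters
$\bar b_\eta$, indexed by the sequences $\eta$ over $\N$ of lengths $1$ to $r$,
such that:
\begin{description}
\item[(T1)] along each branch, the $r$ fibers have a common element;
\item[(T2)] for each $\eta$ of length less than $r$, possibly empty, the fibers at
the $\bar b_{\eta i}$, $i\in\N$, cannot be divided into finitely many centered
families.
\end{description}
\end{definition}
In particular, (T2) holds when sibling fibers are pairwise disjoint.

\begin{theorem}\label{thm-tree}
Each positive formula of a standard theory has a finite bound on the depth of its
trees.
\end{theorem}

\begin{proof}
Take $m$, $K$ and $K'$ from Theorem~\ref{thm-keys}. In a tree of depth $r$ we choose
a branch along which the sets $K'(\bar b_\eta)$ are pairwise disjoint. Let $F$ be
the finite union of the sets chosen so far. If every child had a key in $F$, the
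children's fibers could be divided into at most $|F|$ centered families, against
(T2). So some child has no key in $F$, and we choose it. A common element $\bar a$
of the fibers on this branch has a key in each of $r$ disjoint sets. Hence
$r\leq m$. \qed
\end{proof}

\noindent{\bf Orders}.
We use a version of Hausdorff rank. Every nonempty linear order has \emph{rank} at
least $0$. It has rank at least $r+1$ if it has infinitely many pairwise disjoint
convex subsets of rank at least $r$. Taking convex hulls shows that rank is
monotone under embeddings. The orders of rank $0$ are the finite ones, $\omega^r$
has rank at least $r$, and infinite dense orders have infinite rank. The following
fact is classical. From now on $\Z^k$ is ordered lexicographically.

\begin{lemma}\label{embed}
A countable linear order of rank at most $r$ embeds in $\Z^{2r+1}$.
\end{lemma}

\begin{proof}
The case $r=0$ is clear. For $r\geq1$, let $a\sim b$ if the closed interval between
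$a$ and $b$ has rank less than $r$. This is an equivalence with convex classes,
since in a family of disjoint convex sets at most one crosses a given point. There
are finitely many classes. Otherwise a monotone sequence of pairwise inequivalent
points would give infinitely many disjoint intervals of rank at least $r$. Each
class, being countable, is an ordered sum of pieces of rank less than $r$, indexed
by a subset of $\Z$. By induction the order embeds in
$\Z\times\Z\times\Z^{2r-1}$. \qed
\end{proof}

For a transitive relation $P$, write $a\prec b$ if $P(a,b)$ holds and $P(b,a)$ does
not. A \emph{chain} of $P$ is a set linearly ordered by $\prec$. This covers strict
and non-strict orders, total or partial, as well as preorders.

\begin{theorem}\label{thm-order}
Let $P$ be a transitive relation, on elements or on tuples, defined by a positive
formula in the initial algebra of a standard theory. There is $m\in\N$ such that
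every chain of $P$ has rank at most $m$, and so embeds in $\Z^{2m+1}$.
\end{theorem}

\begin{proof}
Let $\varphi(y;x,x')$ be $P(x,y)\wedge P(y,x')$. We show by induction that a chain
$J$ of rank at least $r$ yields a tree of depth $r$ in which the common elements
required by (T1) can be taken in $J$. Theorem~\ref{thm-tree} and Lemma~\ref{embed}
then finish the proof.

For $r=0$ we only need that $J$ is nonempty. For $r\geq1$, choose disjoint convex
subsets $J_0,J_1,\dots$ of $J$ of rank at least $r-1$, forming an increasing or a
decreasing sequence. Pick $c_i\in J_i$. The $i$-th child of the root has as
parameters $c_{3i}$ and $c_{3i+2}$, in increasing order. Below it we put the tree
obtained from $J_{3i+1}$. Its fiber contains $J_{3i+1}$, which gives (T1). Two
children have parameters $(b,c)$ and $(b',c')$ with, say, $c\prec b'$. A common
element of their fibers would give $P(b',c)$ by transitivity. So these fibers are
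disjoint, which gives (T2). \qed
\end{proof}

For the converse, call a relational structure \emph{Presburger} if it has a nonempty
domain $D\subseteq\N^d$ and finitely many relations, all first-order definable in
$(\N,+)$ together with $D$.

\begin{lemma}\label{presb}
Every Presburger structure is isomorphic to a sort with predicates in the initial
algebra of a standard theory. The theory can be chosen so that its non-predicate
constructors are free modulo $B$ and the procedure of \cite{GM} applies to it.
\end{lemma}

\begin{proof}
Each definable set is a finite disjoint union of images of injective affine maps
$\N^k\to\N^d$ with natural coefficients \cite{GS,Ito}. Take a sort $\mathit{Nat}$
with constructors $0$, $1$ and an AC symbol $+$ with identity $0$. For each map in
the decomposition of $D$, add a free constructor $c_i:\mathit{Nat}^{k_i}\to s$, so
that the new sort $s$ is in bijection with $D$.

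For a relation $p$ and constructors $c_{i_1},\dots,c_{i_n}$, the argument tuples on
which $p$ holds form a definable set. They are thus the instances of finitely many
tuples $(\bar u_1,\dots,\bar u_n)$ of $\mathit{Nat}$-terms. Add the rules
$p(c_{i_1}(\bar u_1),\dots,c_{i_n}(\bar u_n))\to\true$. The complement of $p$ gives
unconstrained negative patterns in the same way.

A term is either irreducible or rewrites at its root to $\true$, so the rules are
convergent. The variants of $p(\bar t)$ are covered by the identity variant and the
pairs $(\true,\theta)$, for $\theta$ in a finite complete set of $B$-unifiers with a
left side. So the theory is FVP. Free constructors modulo these axioms are
OS-compact \cite{var-sat}. Finally, an unused free constructor
$\mathit{Nat}\to\mathit{Pred}$ makes $\mathit{Pred}$ infinite, as \cite{GM}
requires. \qed
\end{proof}

\begin{corollary}\label{cor-orders}
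Whether orders are given by $<$ or by $\leq$:
\begin{enumerate}
\item A linear order embeds in a specifiable linear order iff it embeds in some
$\Z^k$.
\item A nonzero ordinal is specifiable iff it is less than $\omega^\omega$.
\item A totally ordered abelian group is specifiable iff it is isomorphic to $\Z^k$
for some $k\geq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $\Z^k$, with its order and the graph of addition, has a Presburger copy. So
does each nonzero ordinal below $\omega^\omega$, as an initial segment of some
$\N^k$. Lemma~\ref{presb} gives the ``if'' parts, and Theorem~\ref{thm-order} gives
the rest of (1) and (2).

For (3), we use induction on the finite rank of a group $G\neq0$. Since $G$ is not
dense, it has a least positive element $g$, and $\Z g$ is a convex subgroup. Its
cosets are infinite, so by induction on $r$ a convex subset of $G/\Z g$ of rank at
least $r$ has a preimage of rank at least $r+1$. Thus $G/\Z g$ has smaller rank than
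$G$ and is some $\Z^k$. This group is free, so $G\cong\Z^k\times\Z g$. The order is
lexicographic because $\Z g$ is convex. \qed
\end{proof}

\begin{example}
None of the candidates in the Introduction is specifiable. The rationals are dense.
The lexicographic order on binary strings is dense on the strings ending in $1$. The
multiset order over $\N$ has type $\omega^\omega$. By Theorem~\ref{thm-order}, these
orders do not even occur as chains of a transitive predicate in a standard theory.
\end{example}

\noindent{\bf Data Structures}.
Theorem~\ref{thm-tree} also applies where no order is present.

\begin{corollary}\label{cor-data}
None of the following structures is specifiable:
\begin{enumerate}
\item any model of the read-over-write axioms for $\mathit{select}$ and
$\mathit{store}$ with infinitely many indices and at least two values;
\item the finite sets, multisets or lists over an infinite set, with both
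membership and non-membership as relations;
\item the finite subsets of an infinite set with intersection, and any infinite
Boolean algebra;
\item the integers with addition and divisibility;
\item the binary strings with the prefix relation, or with concatenation.
\end{enumerate}
\end{corollary}

\begin{proof}
In cases (1)--(4) there are positive formulas $\alpha(y,x)$ and $\beta(y,x)$ and a
countably infinite set $S$ with two properties. For $i\in S$, no $y$ satisfies both
$\alpha(y,i)$ and $\beta(y,i)$. For disjoint finite $S_0,S_1\subseteq S$, some $y$
satisfies $\alpha(y,i)$ for all $i\in S_0$ and $\beta(y,j)$ for all $j\in S_1$.

In (1) take $\mathit{select}(y,x)=v_0$ and $\mathit{select}(y,x)=v_1$ for two
distinct values. In (2) take $x\in y$ and $x\notin y$. In (3) take $y\cap x=x$ and
$y\cap x=\emptyset$, with $S$ a set of pairwise disjoint nonzero elements; every
infinite Boolean algebra has an infinite such set. In (4) take $x\mid y$ and
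$x\mid y+1$, with $S$ the primes, and use the Chinese remainder theorem.

Let $\varphi(y;x,x')$ be $\alpha(y,x)\wedge\beta(y,x')$. Given $r$, split $S$ into
$r$ infinite sets. Let each family of siblings at level $l$ enumerate the pairs of
distinct elements of the $l$-th set. Then (T1) holds. Suppose these pairs were
divided into finitely many classes with centered fibers. For each class, consider
the set of first components of its pairs. Some two distinct elements $i,j$ lie in
exactly the same of these sets. The class of $(i,j)$ then also contains a pair
$(j,j')$, and these two fibers are disjoint. This contradiction proves (T2). So
$\varphi$ has trees of every depth, against Theorem~\ref{thm-tree}.

In (5) use ``$x$ is a prefix of $y$,'' which is positive in either signature, with
$b_\eta=0^{\eta_1}1\cdots0^{\eta_l}1$ for $\eta=(\eta_1,\dots,\eta_l)$. The fibers
along a branch are nested and nonempty, and sibling fibers are disjoint. \qed
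\end{proof}

Case (2) shows that the \emph{constraints} in the negative patterns of \cite{GM}
cannot be dispensed with. In their theory $\mathit{NatSet}$, non-membership is
expressed by a disequation. Unconstrained negative patterns would define it by a
positive formula, and no standard theory for finite sets of numbers can do that.

\medskip\noindent{\bf Scope of the Results}.
Associativity without commutativity has to be excluded from Lemma~\ref{key-lemma}.
By the prefix tree above, the lemma fails for $u=x\cdot z$ and $X=\{x\}$ when
$\cdot$ is only associative. Likewise, Theorem~\ref{thm-tree} needs positivity.

\begin{example}\label{error}
Over $\mathit{Nat}$, take entries $[i\mapsto v]$, a constant $\bot$, and an AC
symbol $*$, with the following rules and their AC-extensions:
\[
[i\mapsto v]*[i\mapsto v']\to\bot,\qquad
[i\mapsto v]*[i\mapsto v']*M\to\bot,\qquad
\bot*M\to\bot .
\]
The rules decrease size, each reduct contains $\bot$, and each reducible term
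rewrites to $\bot$ at its root. As in Lemma~\ref{presb}, the theory is standard. The
formula $(\exists M)\;y=[i\mapsto v]*M\wedge y\neq\bot$ has trees of every depth:
at level $l$ use the parameters $(l,v)$, $v\in\N$.
\end{example}

So an added error value and a disequation can encode finite maps. Our results say
that the listed data types have no specification themselves. They do not exclude
reductions of their satisfiability problems to those of other data types.

\section{Orders on Free Constructors}\label{free}

In the common case of free constructors we can determine the orders up to
isomorphism. Call a sort $s$ of a standard theory \emph{freely constructed} if there
is a subsignature $\Omega$, in which $B_0$-equal terms have the same sorts, such
that $T_s=\{\can(a)\mid a\in A_s\}$ is the set of all ground $\Omega$-terms of sort
$s$ without deletable identities. Refine colors to record the $\Omega$-sorts of a
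term and whether it has a deletable identity. Then $T_s$ is a union of colors.

\begin{theorem}\label{thm-free}
A nonempty linear order is isomorphic to one defined by a positive formula on a
freely constructed sort of a standard theory iff it is isomorphic to a Presburger
order. Moreover, a sort ordered in this way, together with any finitely many
positively definable relations on it, is isomorphic to a Presburger structure, and
so has a decidable first-order theory.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{presb}. For the other, identify $A_s$ with $T_s$ and let
$P$ be the order. For distinct $a,b$ exactly one of $P(a,b)$ and $P(b,a)$ holds. Let
$k$ bound the sizes of the terms in the patterns $(u,v)$ of $P$.

View terms as flattened trees: the children of a term with AC head $f$ are the
elements of its multiset of $f$-atoms. Call the subtrees \emph{parts}. Each
occurrence of a part of $u\sigma$ either arises at a non-variable position of $u$,
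and then has depth less than $k$, or lies in the value of a variable occurrence.

\smallskip\noindent{\bf Step 1: The Height is Bounded}. Otherwise two nested parts
of some term in $T_s$ have the same color. Write this term as $C[D[c]]$, where $c$
and $D[c]$ are those parts. All the terms $D^n[c]$ have the same color and head. So
the terms $t_n=C[D^n[c]]$ lie in $T_s$, and $D^i[c]$ is a part of $t_n$ for
$i\leq n$. For $n\geq k$ the number $E=|t_n|-|D^{n-k}[c]|$ does not depend on $n$.
Choose $n,n'\geq k$ with $|t_n|>2E$ and $|t_{n'}|>|t_n|+E$.

Suppose $(t_n,t_{n'})=(u,v)\sigma$ for a pattern; the reverse orientation is treated
in the same way. The part $D^{n-k}[c]$ of $t_n$ lies in the value of a variable
occurrence $z$ in $u$. The part $D^{n'-k}[c]$ of $t_{n'}$ lies in the value of a
variable occurrence $z'$ in $v$. We have $E<|z\sigma|<|z'\sigma|$, while all other
variable occurrences have values of size at most $E$. So $z$ and $z'$ each occur
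just once in $(u,v)$. We can insert copies of $D$ in their values independently,
without changing colors. This gives $P(t_{n+i},t_{n'+j})$ for all $i,j\geq0$. Then
$t_{n'}$ and $t_{n'+1}$ are related both ways, a contradiction.

\smallskip\noindent{\bf Step 2: The Number of Distinct Children is Bounded}.
Otherwise some $t\in T_s$ has a part with an AC head and at least $N$ children of a
color $q$ shared by infinitely many terms. Any term of color $q$ can replace such a
child, so by Step 1 these terms have bounded height. Choose an infinite set $S$ of
them, all of the same height and of size greater than $|t|$.

For a finite multiset $Y$ over $S$ whose cardinality is divisible by $N$, let $t_Y$
result from adding $Y$ to the children of one fixed occurrence of that part. Then
$t_Y\in T_s$ by $(\ast)$. By the choice of sizes and heights, each element of $S$
occurs as a part of $t_Y$ exactly as often as it occurs in $Y$. In particular,
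$t_Y$ determines $Y$.

Take disjoint sets $Y,Y'\subseteq S$ with $kN$ elements each, named so that
$(t_Y,t_{Y'})=(u,v)\sigma$ for a pattern. Since $u$ has at most $k$ positions, some
variable $z$ of $u$ has at least $N$ elements of $Y$ as siblings in its value. Each
of them occurs only once in $(t_Y,t_{Y'})$, so $z$ occurs only once in $(u,v)$.
There is a similar variable $z'$ in $v$. By $(\ast)$ we can add siblings in their
values without changing colors. This gives $P(t_{Y+Z},t_{Y'+Z'})$ for all finite
multisets $Z,Z'$ over $S$ with cardinalities divisible by $N$. Then $t_{Y+Y'}$ and
$t_{2Y+Y'}$ are related both ways, a contradiction.

\smallskip\noindent{\bf Step 3: Coding}. By Steps 1 and 2, the terms in $T_s$ have
at most $M$ distinct parts, for some $M$. A term with at most $M+1$ distinct parts
is coded by a list of $M+1$ entries. Each entry gives a head symbol, and either
earlier entries as arguments or, for an AC head, the multiplicities of earlier
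entries as children. Codes are thus tuples of numbers of a fixed length.

By induction along the lists, equality of the terms denoted by two entries is
definable in $(\N,+)$: for sums, group equal children and compare their total
multiplicities. The graphs of the function symbols of $T$, restricted to coded
terms, are definable in the same way. Colors are definable by $(\ast)$.

If an instance of a pattern is a tuple from $T_s$, the value of each subterm of the
pattern is a part of a term in $T_s$, or a sum of some children of such a part. So
it has a code. By Lemma~\ref{patterns}, each positively definable relation on $T_s$
is therefore definable on codes. Keeping the lexicographically least code of each
term of $T_s$ gives the required Presburger structure. \qed
\end{proof}

\section{Related Work and Conclusions}\label{concl}

Variants and FVP were introduced in \cite{CD} and developed in \cite{ESM}. Variant
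satisfiability is due to Meseguer \cite{var-sat}, who gave FVP specifications of
Presburger arithmetic and of several parameterized data types.
Lemma~\ref{presb} is a routine extension of the arithmetic examples there and in
\cite{GM}. Earlier negative results on FVP, such as its failure for exclusive-or
with a homomorphism \cite{CD} and the necessary condition in \cite{EMS}, concern a
given equational theory over a given signature. We know of no earlier result that
excludes a data type with a decidable existential theory for all choices of hidden
symbols and rules. The question follows the approach of Bergstra and Tucker
\cite{BT}, who answered it for convergent specifications.

The closest results on orders concern two other kinds of presentation:
(i) Pakhomov and Zapryagaev proved that Presburger orders have finite rank
\cite{PZ1} and embed definably in some $\Z^k$ \cite{PZ2}; and (ii) Delhomm\'e
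\cite{Delhomme} proved that the automatic ordinals are those below $\omega^\omega$,
and Khoussainov, Rubin and Stephan \cite{KRS} that automatic linear orders have
finite condensation rank. By Lemma~\ref{presb}, Theorem~\ref{thm-order} extends the
finiteness of rank in (i) to all standard theories, including those with undecidable
first-order theories. It differs from (ii) in excluding the order of the rationals,
which is automatic. In the proofs, the decomposition into minimal solutions in
Lemma~\ref{schemes} is the idea behind AC-unification \cite{Stickel}. Our trees are
modeled on Shelah's tree property \cite{Shelah}, except that the infinite branching
must occur in the initial algebra itself and not in an elementary extension.

In conclusion, FVP modulo commutativity, AC and identity axioms restricts the data
types that can be specified, and not only the form of their specifications. We have
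determined the specifiable linear orders up to embedding. We have determined the
ordinals, the ordered abelian groups and the orders on freely constructed sorts up
to isomorphism. Corollary~\ref{cor-data} also marks a difference from the
superposition-based theory-generic approach, which handles arrays directly from
their axioms \cite{ARR}. Three questions remain open. Is every specifiable strict
total order isomorphic to a Presburger order, even when constructors are not free?
Can a dense order be defined in the class of \cite{GM} by using disequations, as in
Example~\ref{error}? And is the additive group of the rationals specifiable without
its order?

\end{document}
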